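\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bG}{\mathbf{G}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bh}{\mathbf{h}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}\newcommand{\one}{\mathbf{1}}
\newcommand{\calC}{\mathcal{C}}\newcommand{\calH}{\mathcal{H}}\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}\newcommand{\bbP}{\mathbb{P}}\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}
\newtheorem*{assump}{Assumptions}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\begin{document}
\title{Online Nonnegative Matrix Factorization with Nonconvex Divergences: Cycling and a Complexity Dichotomy}
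\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online nonnegative matrix factorization codes one sample at a time and then takes a projected gradient step on the dictionary. Zhao, Tan and Xu analyzed this scheme for divergences that are convex in the second argument. They left open the $\beta$-divergences with $\beta\notin[1,2]$, which include the Itakura--Saito divergence. We settle this case in the negative. There is a data distribution on which the dictionary cycles forever with high probability, although the step sizes vanish and every code is an exact critical point. A better coding routine does not remove the obstruction. For each graph we construct a distribution on which every memoryless routine either finds a maximum independent set or makes the dictionary cycle at an inverse-polynomial rate. This yields a dichotomy for polynomial-time routines of logarithmic word length. One that stabilizes the dictionary exists for $\beta\in[1,2]$. For $\beta\notin[1,2]$, one exists if and only if $\mathsf{NP}=\mathsf{RP}$.
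\end{abstract}

\section{Introduction}
Nonnegative matrix factorization (NMF) represents data vectors $\bv$ as $\bW\bh$, with a nonnegative dictionary $\bW$ and nonnegative codes $\bh$ \cite{LS}. The fit is measured by a divergence $d(\bv\Vert\bW\bh)$ suited to the noise. For audio spectra, a standard choice is the Itakura--Saito (IS) divergence \cite{FBD}. When the data arrive as a stream, each sample is coded, used to update the dictionary, and discarded. The basic question about such a method is whether the dictionary settles down.

\subsection{Prior Works}
Convergence results for the squared-$\ell_2$ loss go back to Mairal et al.\ \cite{MBPS}, with extensions to outliers \cite{ZT} and to Markovian data \cite{LNB}. Lef\`evre, Bach and F\'evotte \cite{LBF} proposed an online multiplicative method for the IS divergence. Zhao, Tan and Xu \cite{ZTX} gave one algorithm for a large family of divergences. Their theorem asserts almost sure convergence to the critical points of the expected loss when the coding problem is strongly convex.

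The members of their family with a nonconvex coding problem are the $\beta$-divergences with $\beta\notin[1,2]$. For these, their algorithm takes a critical point of the coding problem as the code. They report good experiments with the IS divergence and leave convergence open. They also suggest that a proof might be possible with an oracle for globally optimal codes \cite[Sec.~VII-E]{ZTX}.

\subsection{Challenges and Main Contributions}
A local coding routine need not minimize the expected loss. One might still expect it to minimize some other loss, namely the one attained by the codes it finds, so that the dictionary would come to rest. We show that this is false.

The mechanism is as follows. Move the dictionary around a closed loop. On the way out, the coding problem has essentially one critical point, so every routine finds it. On the way back, recovering an equally good code is NP-hard. If the routine misses it, the mean update does positive work around the loop, and this work sustains the motion. Two difficulties remain. The routine is unknown and may be discontinuous. Also, all dictionary entries are learned, so the loop has to be created and made attracting by the data distribution alone.

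Our contributions are threefold.
\begin{enumerate}
\item The algorithm of \cite{ZTX} can cycle for $\beta\notin[1,2]$. One distribution defeats projected gradient coding with all step-size rules and any number of restarts from the lower half of the code box (Theorem~\ref{thm:1}).
\item Every memoryless routine either solves maximum independent set or causes cycling (Theorem~\ref{thm:2}). The distribution and the rate do not depend on the routine or on its accuracy.
\item Unless $\mathsf{NP}=\mathsf{RP}$, the interval $[1,2]$ is exactly the range of $\beta$ in which efficient coding can stabilize the dictionary (Theorem~\ref{thm:3}). In this sense the oracle contemplated in \cite{ZTX} is necessary.
\end{enumerate}

\section{Notations and Overview of Divergences}
\subsection{Notations}
Matrices and vectors are set in bold. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\Pi$ for Euclidean projection. Inequalities and error terms for vectors are entrywise. A \emph{quadratic} is a polynomial of degree at most two, whose constant term we ignore. The constants $c>0$ and those in $O(\cdot)$ and $\asymp$ depend only on the fixed parameters $\beta,a,b,\epsilon$ below.

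\subsection{Overview of Divergences}
The $\beta$-divergence is a sum of scalar terms, whose derivative in the second argument is
\[
\phi(v,y)=y^{\beta-2}(y-v).
\]
The values $\beta=0,1,2$ give the IS divergence, the Kullback--Leibler divergence and the squared-$\ell_2$ loss. With $\phi_i=\phi(v_i,(\bW\bh)_i)$ we have
\begin{equation}\label{eq:grads}
\nabla_\bh d=\bW^T\bm\phi,\qquad \nabla_\bW d=\bm\phi\,\bh^T .
\end{equation}
Since $\partial_y\phi=y^{\beta-3}((\beta-1)y+(2-\beta)v)$, the divergence is convex in its second argument exactly when $\beta\in[1,2]$.

\section{Related Works}
\subsection{Stochastic Subgradient Methods}
Davis et al.\ \cite{DDKL} proved that the stochastic subgradient method approaches the Clarke critical points of definable functions. Later work treats expectations \cite{BLP}, convergence of deterministic iterates \cite{LaiSong}, rates \cite{CS}, and upper-$C^2$ integrands \cite{AJPT}. These results require a subgradient, or a conservative gradient, of the objective. In online NMF a globally optimal code supplies one, but a critical code in general does not. Arbel and Mairal \cite{AM} study selections of inner critical points in bilevel optimization under Morse--Bott type conditions.

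\subsection{Examples of Non-convergence}
The examples in \cite{DD,RZ} show that subgradient sequences of specially built Lipschitz functions can fail to converge. Here the loss is a standard one, and only the data are chosen. Our orbit follows edges of a cube, as does Powell's example for coordinate descent \cite{Powell}. The order of the edges is that of a Johnson counter, and the confining potential is the energy of a frustrated Ising ring. The encoding of independent sets is due to Motzkin and Straus \cite{MS}. The existence statements in Theorem~\ref{thm:3} use standard tools \cite{KY,JVV}.

\section{Problem Formulation}
We use the formulation of \cite{ZTX}. Fix $0<\epsilon<1$ and $0<a<b$ (called $\epsilon'$ and $U$ there), and put $\Delta=b-a$. Let
\[
\calC=\{\bW\in[0,1]^{F\times K}:\text{every row sum is at least }\epsilon\},\qquad \calH=[a,b]^K .
\]
For a distribution $\bbP$ with compact support in $(0,\infty)^F$, the expected loss is
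\[
f(\bW)=\bbE_{\bv\sim\bbP}\Big[\min_{\bh\in\calH}d(\bv\Vert\bW\bh)\Big].
\]
A point $\bW\in\calC$ is \emph{critical} if the directional derivative $f'(\bW;\bW'-\bW)$ is nonnegative for all $\bW'\in\calC$.

\section{Algorithm}
Fix $\bW_0\in\calC$ and step sizes $\eta_t>0$ with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. At time $t$, the algorithm of \cite{ZTX} draws an independent sample $\bv_t\sim\bbP$, computes a code $\bh_t$ from $(\bv_t,\bW_{t-1})$, and sets
\begin{equation}\label{eq:alg}
\bW_t=\Pi_\calC(\bW_{t-1}-\eta_t\bG_t),\qquad \bG_t=\nabla_\bW d(\bv_t\Vert\bW_{t-1}\bh_t).
\end{equation}

\subsection{Definitions}
\begin{definition}[Coder]
The \emph{gap} of $\bh\in\calH$ is $\max_{\bh'\in\calH}\ip{\nabla_\bh d(\bv\Vert\bW\bh)}{\bh-\bh'}$. A \emph{coder} is a measurable rule that maps $(\bv,\bW)$ to a code with gap at most $1$. It may use fresh randomness at each call.
\end{definition}
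Critical codes are those with gap zero, so exact routines are included. The tolerance lets us cover routines that stop in finite time as well.

Let $s_t=\eta_1+\dots+\eta_t$ be the elapsed algorithmic time. Let $J_t$ be the largest $k$ for which there are times $t_0<\dots<t_k\le t$ with $\|\bW_{t_i}-\bW_{t_{i-1}}\|_\infty\ge1/4$ for all $i$. Thus $J_t$ counts large moves of the dictionary.

\begin{definition}[Cycling]
A coder \emph{cycles on $\bbP$ at rate $r>0$} if there are a nonempty relatively open set $\mathcal U\subseteq\calC$ and $C_*<\infty$ with the following property. For all $\bW_0\in\mathcal U$ and all step sizes, with probability at least $1-C_*\sum_t\eta_t^2$,
\[
\liminf_{t\to\infty}J_t/s_t\ge r\qquad\text{and}\qquad
\limsup_{t\to\infty}\operatorname{dist}(\bW_t,\{\text{critical points of }f\})>0 .
\]
\end{definition}
For $\eta_t=1/(t+t_0)$, this probability tends to one as $t_0\to\infty$.

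\subsection{Learning Coefficient Vectors}
The routine proposed in \cite{ZTX} is projected gradient descent,
\begin{equation}\label{eq:pgd}
\bh^i=\Pi_\calH\big(\bh^{i-1}-\tau_i\nabla_\bh d(\bv\Vert\bW\bh^{i-1})\big).
\end{equation}
\begin{definition}[Gradient coder]
A \emph{gradient coder} is a coder whose output is an iterate or a limit point of \eqref{eq:pgd}, for some steps $\tau_i\ge0$ and some start $\bh^0\in[a,(a+b)/2]^K$.
\end{definition}
The start and the steps may depend on the input in any way. Constant steps, line searches, and the best of any number of restarts are all covered.

\begin{definition}[Efficient and stabilizing coders]
An \emph{efficient coder} is a randomized algorithm that, for all $F,K$ and any accuracy $\varepsilon\in(0,1]$, returns a code with gap at most $\varepsilon$ in time $\mathfrak n^{O(1)}$, where $\mathfrak n=FK+\|\bv\|_\infty+1/\varepsilon$. It reads each entry of $\bW$ rounded to the nearest multiple of $1/D$, for an integer $D\le\mathfrak n^{O(1)}$ that it computes before reading $\bW$. It is \emph{stabilizing} if $\limsup_tJ_t/s_t\le\varepsilon$ almost surely, for every $\varepsilon$, every finitely supported $\bbP$, every $\bW_0$ and all step sizes.
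\end{definition}
The rounding condition says that the word length is logarithmic. Efficient coders exist for every $\beta$: the first two derivatives of $d$ are bounded by $\mathfrak n^{O(1)}$, so \eqref{eq:pgd} with a small constant step is one.

\section{Main Theorems}
\begin{assump}\quad
\begin{enumerate}
\item If $\beta\notin[1,2]$, the code box is wide enough that
\begin{equation}\label{eq:wide}
\frac{4ab}{(a+b)^2}<\min\Big\{\frac{\beta-1}{\beta-2},\frac{\beta-2}{\beta-1}\Big\}.
\end{equation}
\item In statements about running time, $\beta,a,b,\epsilon$ are rational.
\end{enumerate}
\end{assump}
\begin{remark}
Condition \eqref{eq:wide} holds for each $\beta\notin[1,2]$ once $b/a$ is large. For the IS divergence, $b\ge6a$ suffices. For the values $a=10^{-8}$ and $b=10^8$ of \cite{ZTX}, it holds whenever $\beta$ is at distance at least $10^{-15}$ from $[1,2]$.
\end{remark}

\begin{theorem}\label{thm:1}
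Let $\beta\notin[1,2]$. There are $F$, $K$, $r>0$ and a distribution $\bbP$ on which every gradient coder cycles at rate $r$. One can take $\bbP$ with finite support, or with a smooth density.
\end{theorem}

\begin{theorem}\label{thm:2}
Let $\beta\notin[1,2]$. From a graph on $\nu\ge2$ vertices one can compute, in time $\nu^{O(1)}$, dimensions $F,K$, a sample $\bv^\star$, and a two-dimensional face $\calS\subseteq\calC$ of the cube $[0,1]^{F\times K}$, with $FK+\|\bv^\star\|_\infty\le\nu^{O(1)}$. There are also a polynomial-time map $I$ from codes to independent sets, and a distribution $\bbP$ with $\nu^{O(1)}$ atoms, such that every coder satisfies at least one of the following.
\begin{enumerate}
\item[(A)] There are dictionaries arbitrarily close to $\calS$ at which its code $\bh$ for $\bv^\star$ gives a maximum independent set $I(\bh)$ with probability greater than $1/2$.
\item[(B)] It cycles on $\bbP$ at rate $\nu^{-O(1)}$.
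\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:3}
For $\beta\in[1,2]$, an efficient stabilizing coder exists. For $\beta\notin[1,2]$, one exists if and only if $\mathsf{NP}=\mathsf{RP}$.
\end{theorem}

\begin{remark}
For finitely supported $\bbP$, the function $f$ is definable, and globally optimal codes give unbiased Clarke subgradients. With such codes, all limit points of \eqref{eq:alg} are almost surely Clarke critical, for every $\beta$ \cite[Sec.~6]{DDKL}. The cycling is therefore caused by the difference between critical and optimal codes. Note also that a stabilizing coder need not reach a good dictionary, or even a critical one. Theorem~\ref{thm:3} says that merely slowing the dictionary down is intractable.
\end{remark}

\section{Analysis}
We first show that online NMF can simulate a box-constrained quadratic program whose linear term is being learned (Lemma~\ref{lem:sim}). We then show that positive work around a loop produces cycling (Lemma~\ref{lem:ring}). Theorems~\ref{thm:1} and~\ref{thm:2} follow from two choices of the program.

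\subsection{Notations and Concepts}
A \emph{circuit} in $[0,1]^N$ consists of a vertex $\bw^0$ and distinct coordinates $k_1,\dots,k_m$ with $m\ge4$. Put $k_{j+m}=k_j$, and obtain $\bw^j$ from $\bw^{j-1}$ by flipping coordinate $k_j$. This sequence has period $2m$, and we index it by all integers. Define
\[
\be_j=\bw^j-\bw^{j-1},\qquad \theta_j(\bw)=\ip{\bw-\bw^{j-1}}{\be_j},\qquad
\Sigma_j=\bw^{j-1}+[0,1]\be_j+[0,1]\be_{j+1}.
\]
Then $\theta_j\in[0,1]$ measures progress along edge $j$, and $\theta_{j+m}=1-\theta_j$. The square $\Sigma_j$ contains edges $j$ and $j+1$.

A \emph{profile} is one of the four functions $1,-1,x,-x$ of a real variable $x$. Let $(\gamma_j,\gamma'_j)$, $j=1,\dots,4$, be the pairs $(a,a),(a,b),(b,a),(b,b)$, and put $\lambda_j=\gamma_j+\gamma_j'$.

\subsection{Preliminary Lemmas}
Let $Y,q>0$ and $A<qY$. Put $\omega=qY^{2-\beta}$ and $v=Y-A/q$, which are positive. For $0\le x\le Y$,
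\begin{equation}\label{eq:basic}
\omega\,\phi(v,Y+x)=\Big(1+\frac xY\Big)^{\beta-2}(A+qx)
=A+\Big(q+\frac{(\beta-2)A}{Y}\Big)x+O\Big(\Big(q+\frac{|A|}Y\Big)\frac{x^2}Y\Big).
\end{equation}
The next lemma is the only place where nonconvexity is used.

\begin{lemma}[Profiles]\label{lem:prof}
Let $\beta\notin[1,2]$, let $B$ be large, and let $|Y_j-B\lambda_j|\le b$ for $j=1,\dots,4$. For every profile $\psi$ there are $\omega_j,v_j\in[B^{-O(1)},B^{O(1)}]$ such that the functions $\varphi_j(x)=\omega_j\phi(v_j,Y_j+x)$ satisfy, for $0\le x\le\sqrt B$,
\[
\sum_j\varphi_j(x)=\psi(x)+O\big((1+x)^2/B\big),\qquad
\Big|\sum_j\gamma_j\varphi_j(x)\Big|+\Big|\sum_j\gamma'_j\varphi_j(x)\Big|=O(1+x).
\]
\end{lemma}
\begin{proof}
We apply \eqref{eq:basic}. For $\psi=x$ take $A_j=0$ and $q_j=1/4$. For $\psi=\pm1$ take $A_j=\pm1/4$ and $q_j=1/Y_j$.

For $\psi=-x$, let $(\varsigma_j)=(1,-1,-1,1)$ if $\beta<1$, and its negative if $\beta>2$. Take $A_j=B\varsigma_j$ and $q_j=\max\{\varsigma_j,0\}/\lambda_j+q_0$ with a constant $q_0>0$. Then $A_j<q_jY_j$ and $v_j\asymp B$ for large $B$. Also $\sum A_j=\sum\gamma_jA_j=\sum\gamma_j'A_j=0$. Up to $O(1/B)$, the total coefficient of $x$ is
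\[
4q_0+(\beta-1)E_+-(\beta-2)E_-,\qquad E_\pm=\textstyle\sum_{j:\,\varsigma_j=\pm1}1/\lambda_j .
\]
The left side of \eqref{eq:wide} equals $E_-/E_+$ if $\beta<1$, and $E_+/E_-$ if $\beta>2$. In both cases the coefficient is a negative constant when $q_0$ is small. Divide all $\omega_j$ by its absolute value.
\end{proof}

\begin{lemma}[Ridge expansion]\label{lem:ridge}
Let $(a',b')$ be $(a,b)$ or $(0,1)$. Let $V$ be a quadratic in $N\le L$ variables with coefficients bounded by $L^{O(1)}$. Then $\nabla V(\bx)=\sum_l\mu_l\psi_l(\ip{\bg_l}{\bx})\bg_l$, with $O(N^2)$ terms, profiles $\psi_l$, vectors $\bg_l\in\{a',b'\}^N$, and $0\le\mu_l\le L^{O(1)}$.
\end{lemma}
\begin{proof}
Put $\Delta'=b'-a'$ and $z=a'\sum_kx_k$. The forms $z$, $z+\Delta'x_k$ and $z+\Delta'(x_k+x_l)$ with $k\ne l$ are all of the type $\ip{\bg}{\bx}$. Their first differences give $x_k$. The mixed second difference of their squares is $2\Delta'^2x_kx_l$. The first difference of their squares is $(b'^2-a'^2)x_k^2$ plus mixed monomials. So $V$ is a linear combination of these forms and their squares, with coefficients bounded by $L^{O(1)}$. Differentiate, and absorb the signs into the profiles.
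\end{proof}

\begin{lemma}[Clipped sums]\label{lem:clip}
Let $x_t=\Pi_{[0,1]}(x_{t-1}+g_t+z_t-z_{t-1})$ with $|z_t|\le\zeta$ for all $t$. If $g_t\ge0$ for $t'<t\le t''$, then
$x_{t''}\ge\min\{1,\;x_{t'}+\sum_{t'<t\le t''}g_t\}-2\zeta$.
\end{lemma}
\begin{proof}
Start from the last time in $(t',t'']$ at which $x_t=1$, or from $t'$ if there is none. Afterwards the projection never decreases its argument. Sum the increments.
\end{proof}

\subsection{Key Lemmas}
In the next two lemmas $\beta\notin[1,2]$. Their proofs are in the supplemental material.

\begin{lemma}[Simulation]\label{lem:sim}
Let $L\ge\max\{N,2\}$ be an integer, and let $Q$ be a quadratic on $\bbR^N$ with coefficients bounded by $L$. The following objects can be constructed, in polynomial time if $Q$ is rational:
\begin{itemize}
\item dimensions $F,K\le L^{O(1)}$, and a sample $\bv^\star$ with $\|\bv^\star\|_\infty\le L^{O(1)}$;
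\item a face $\{\bW(\bw):\bw\in[0,1]^N\}\subseteq\calC$, on which $N$ \emph{free} entries equal $\bw$ and all other entries are \emph{frozen} at $0$ or $1$, with a frozen $1$ in every row;
\item a radius $\rho_0\in[L^{-O(1)},L^{-2}]$ with $2\rho_0\le1-\epsilon$.
\end{itemize}
Let $\bW\in\calC$ have free entries $\bw$ and satisfy $\|\bW-\bW(\bw)\|_\infty\le\rho_0$. For a code $\bh$ of $\bv^\star$ at $\bW$, put $\bu=((h_k-a)/\Delta)_{k\le N}$. Let $\bar\bu(\bW)$ be the mean of $\bu$ under the coder.
\begin{enumerate}
\item[(a)] For every coder, $\ip{\nabla Q(\bu)-\bw}{\bu-\bu'}\le1/L$ for all $\bu'\in[0,1]^N$.
\item[(b)] If $\nabla Q(\one)-\bw\le-\frac14\one$, every gradient coder gives $\bu=\one$.
\end{enumerate}
Moreover, for every quadratic $V$ with coefficients bounded by $L$, there are a distribution $\bbP$ with $L^{O(1)}$ atoms and a number $\kappa\ge L^{-O(1)}$ with the following properties. For every coder and every such $\bW$, the mean update $-\bbE[\bG_t\mid\bW_{t-1}=\bW]$
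\begin{enumerate}
\item[(c)] is positive at the entries frozen at $1$, and negative at those frozen at $0$;
\item[(d)] equals $\kappa\bm\Psi$ on the free entries, where $\|\bm\Psi-\bar\bu(\bW)+\nabla V(\bw)\|_\infty\le1/L$.
\end{enumerate}
These statements persist if the samples are randomly perturbed by at most $\rho_0$ per entry.
\end{lemma}

We call $\bW\in\calC$ \emph{$\rho$-near} a set $\Sigma\subseteq[0,1]^N$ if $\|\bW-\bW(\bw')\|_\infty\le\rho$ for some $\bw'\in\Sigma$.

\begin{lemma}[Positive work implies cycling]\label{lem:ring}
In Lemma~\ref{lem:sim}, suppose that $n\ge N$ and $L\ge10^4n^2$. Fix a circuit, a quadratic $R$ with coefficients bounded by $n$, and numbers $c_1,\dots,c_{2m}\in[-n,n]$ with mean $\bar c\ge1/n$. Consider the inequalities
\begin{equation}\label{eq:work}
\ip{\bar\bu(\bW)-\nabla R(\bw)}{\be_j}\ge c_j-n\,\theta_{j+1}(\bw)\qquad\text{for all $\bW$ that are $\rho$-near $\Sigma_j$.}
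\end{equation}
Assume that every coder satisfies \eqref{eq:work} for $j=1$ and $\rho=\rho_0$. Then there are a distribution $\bbP$ from Lemma~\ref{lem:sim} and a rate $r\ge L^{-O(1)}$ with the following property. Every coder that satisfies \eqref{eq:work} for some $\rho>0$ and all $j$ cycles on $\bbP$ at rate $r$.
\end{lemma}

\begin{lemma}[Approximate gradients give slow motion]\label{lem:slow}
Let $\beta$ be arbitrary. Suppose that $\|\bbE[\bG_t\mid\bW_{t-1}=\bW]-\nabla\tilde f(\bW)\|\le\varepsilon$ on $\calC$ for some $C^1$ function $\tilde f$. Then $\limsup_tJ_t/s_t\le8\varepsilon$ almost surely.
\end{lemma}
\begin{proof}
Interpolate the iterates on the time scale $s_t$, and fix a window length $S$. We use the ODE method for projected stochastic approximation \cite[Sec.~5.6]{KY}. It states that, almost surely, the paths on windows $[s,s+S]$ approach uniformly, as $s\to\infty$, the set of solutions of
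\[
\dot\bX\in-\nabla\tilde f(\bX)+\varepsilon\mathcal B-\mathcal N_\calC(\bX).
\]
Here $\mathcal B$ is the unit ball and $\mathcal N_\calC$ is the normal cone. Normal vectors are orthogonal to $\dot\bX$ almost everywhere, so
$\frac{d}{ds}\tilde f(\bX)\le\varepsilon\|\dot\bX\|-\|\dot\bX\|^2\le(\varepsilon^2-\|\dot\bX\|^2)/2$.
A solution on a window therefore has length at most $\ell_S=(\varepsilon^2S^2+4S\max_\calC|\tilde f|)^{1/2}$. Each move inside a late window costs the nearby solution a length of at least $1/8$. At most one move straddles each window boundary. Hence $\limsup J_t/s_t\le(8\ell_S+1)/S$. Let $S\to\infty$.
\end{proof}

\subsection{Proofs of the Theorems}
\begin{proof}[Proof of Theorem~\ref{thm:1}]
Take $N=m=4$, $n=8$, $L=10^6$, $R=0$ and
\[
Q(\bu)=\tfrac12u_1+\sum_{k=2}^4\big(3u_1(1-u_k)+2u_k\big).
\]
Then $\partial_1Q=\frac12+3\sum_{k\ge2}(1-u_k)$, and $\partial_kQ=2-3u_1$ for $k\ge2$. If $w_1\ge3/4$, Lemma~\ref{lem:sim}(b) gives $\bu=\one$ for every gradient coder. If $w_1\le1/4$, Lemma~\ref{lem:sim}(a) gives first $u_1\le4/L$, and then $u_k\le2/L$ for $k\ge2$.

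Use the circuit that starts at $\mathbf 0$ and flips coordinates $1,2,3,4$. Put
\[
(c_1,\dots,c_8)=(0,1,1,1,-1,-\tfrac13,-\tfrac13,-\tfrac13),\qquad \bar c=\tfrac18 .
\]
We check \eqref{eq:work} with $\rho=\rho_0$. For $j=1,5$ it holds for every coder, because $0\le u_1\le1$. Whenever $\theta_{j+1}>1/4$ it is trivial, because its right side is below $-1$. In the remaining cases, $w_1\ge3/4$ for $j=2,3,4$ and $w_1\le1/4$ for $j=6,7,8$, so the bounds above apply. Lemma~\ref{lem:ring} completes the proof. To get a smooth density, convolve $\bbP$ with a smooth kernel of radius $\rho_0$. The argument uses only (a)--(d), which persist.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Add a disjoint triangle to the graph, so that at least two vertices lie outside every independent set. We keep the letter $\nu$ for the number of vertices, and let $\mathbf A$ be the adjacency matrix. Put $N=\nu+2$, $n=32N^2$, $L=(10N)^8$ and $\delta=\sqrt{N/L}\ge\rho_0$. Write
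\[
N\bu=(\bx,z_1,z_2),\quad \bw=(\one-\bm\xi,y_1,y_2),\quad \sigma=\textstyle\sum_kx_k,\quad y=\tfrac12(y_1+y_2),\quad \tilde y_i=z_i-\tfrac12\sigma,
\]
and let
\[
N\,Q(\bu)=\tfrac12\bx^T(\mathbf I+\mathbf A)\bx+\sigma+\tfrac12(\tilde y_1^2+\tilde y_2^2).
\]
Take $F,K,\bv^\star$ from Lemma~\ref{lem:sim}, and let $\calS=\{\bW(\bw):\bm\xi=\mathbf 0\}$.

\emph{Rounding \cite{MS}.} Suppose two adjacent vertices lie in the support of $\bx$. The form $\bx^T(\mathbf I+\mathbf A)\bx$ is affine under transfers of mass between them. So we can empty one of them without increasing the form or changing $\sigma$. Repeat until the support is an independent set $I=I(\bh)$. By Cauchy--Schwarz, the original $\bx$ satisfies
\begin{equation}\label{eq:ms}
\sigma^2\le|I|\;\bx^T(\mathbf I+\mathbf A)\bx .
\end{equation}

\emph{Estimates for every coder.} The components of $\nabla Q(\bu)-\bw$ are
\[
p_k=x_k+(\mathbf A\bx)_k+\xi_k-\tfrac12(\tilde y_1+\tilde y_2)\quad(k\le\nu),\qquad \tilde y_i-y_i\quad(i=1,2).
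\]
In the variables $(\bx,z_1,z_2)\in[0,N]^N$, Lemma~\ref{lem:sim}(a) holds with tolerance $\delta^2$. Lowering $z_i$ to zero gives $z_i(\tilde y_i-y_i)\le\delta^2$. Since $z_i\ge\tilde y_i-y_i$, we get $\tilde y_i\le y_i+\delta$. Lowering $x_k$ to zero gives $x_k(x_k+\xi_k-y-\delta)\le\delta^2$, so
\begin{equation}\label{eq:xup}
x_k\le\max\{y-\xi_k,0\}+2\delta .
\end{equation}
In particular $\sigma\le2\nu$. If $\tilde y_i<y_i$, then $z_i\le N-1$, and raising $z_i$ by one gives $y_i-\tilde y_i\le\delta^2$. Raising $x_k$ by one gives $p_k\ge-\delta^2$. Hence
\begin{equation}\label{eq:xlow}
|z_i-\tfrac12\sigma-y_i|\le\delta,\qquad x_k\ge y-\xi_k-(\mathbf A\bx)_k-2\delta .
\end{equation}
Lowering all of $\bx$ to zero gives $\bx^T(\mathbf I+\mathbf A)\bx\le(y+\delta)\sigma+\delta^2$. Together with \eqref{eq:ms}, this yields
\begin{equation}\label{eq:sig}
\sigma\le|I|\,y+2\nu\delta .
\end{equation}

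\emph{The circuit.} Fix a maximum independent set $S$. It will affect $\bbP$, but not $F$, $K$, $\bv^\star$ or $\calS$. Start at $\bm\xi=\mathbf 0$, $y_1=y_2=0$. Flip the coordinates of the vertices outside $S$, then $y_1$, then $y_2$. Let $R=(|S|y^2+y_1^2+y_2^2)/(2N)$, and put $\Xi=N\ip{\bu-\nabla R}{\be_j}$. By \eqref{eq:xlow}, $\Xi$ is within $\delta$ of $\frac12(\sigma-|S|y)$ when some $y_i$ rises, and within $\delta$ of $\frac12(|S|y-\sigma)$ when it falls. For $\bW$ that is $\rho_0$-near $\Sigma_j$, there are five cases.
\begin{enumerate}
\item \emph{$\xi_k$ rises.} Here $y\le\theta_{j+1}+\delta$, so \eqref{eq:xup} gives $\Xi=-x_k\ge-\theta_{j+1}-3\delta$.
\item \emph{$y_1$ or $y_2$ rises.} By \eqref{eq:xup}, $\sum_{k\notin S}x_k\le\theta_{j+1}+3\nu\delta$. Vertices in $S$ have $\xi_k\le\delta$, and their neighbors lie outside $S$. So \eqref{eq:xlow} gives $\sigma\ge|S|y-\nu\theta_{j+1}-6\nu^2\delta$. Hence $\Xi\ge-N\theta_{j+1}-4N^2\delta$.
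\item \emph{$\xi_k$ falls.} Here $\Xi=x_k\ge0$.
\item \emph{$y_2$ falls.} Since $|I|\le|S|$, \eqref{eq:sig} gives $\Xi\ge-N\delta$.
\item \emph{$y_1$ falls.} Here $\bW(\Sigma_j)=\calS$. Suppose (A) fails. Then there is $\rho\in(0,\rho_0]$ such that $\bbE|I|\le|S|-\frac12$ whenever $\bW$ is $\rho$-near $\Sigma_j$. For such $\bW$, \eqref{eq:sig} gives $\bbE\,\Xi\ge y/4-N\delta\ge(1-\theta_{j+1})/8-N\delta$.
\end{enumerate}
So if (A) fails, \eqref{eq:work} holds with $c_j=1/(8N)-4N\delta$ in case 5, and with $c_j=-4N\delta$ otherwise. The mean is at least $1/(16N^2)-4N\delta\ge1/n$. Edge $1$ falls under case 1, which holds for every coder. Lemma~\ref{lem:ring} gives (B). Finally, deleting the added triangle turns a maximum independent set into one of the original graph.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
\emph{Necessity.} Let $\beta\notin[1,2]$, and suppose an efficient stabilizing coder exists. Given a graph, let $\varepsilon=\nu^{-O(1)}$ be smaller than the rate in (B). The coder with accuracy $\varepsilon$ cannot satisfy (B), so it satisfies (A). Every dictionary at distance less than $1/(2D)$ from $\calS$ rounds to one of the $(D+1)^2$ grid points of $\calS$. Run the coder on $\bv^\star$ at each of these points, and keep the largest $I(\bh)$. This takes time $\nu^{O(1)}$ and finds a maximum independent set with probability above $1/2$. Hence $\mathsf{NP}=\mathsf{RP}$.

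\emph{Existence for $\beta\in[1,2]$.} Let $\vartheta=\varepsilon/(2Kb^2)$, and let $\bh_\vartheta$ minimize the strongly convex function $d+\frac\vartheta2\|\bh\|^2$ on $\calH$. Its gap is at most $\varepsilon/2$, and it is $\mathfrak n^{O(1)}$-Lipschitz in $\bW$. By Danskin's theorem, $\bbE\nabla_\bW d(\bv\Vert\bW\bh_\vartheta)$ is the gradient of a $C^1$ function. From rounded input, projected gradient descent approximates $\bh_\vartheta$ to any inverse-polynomial accuracy in polynomial time. Choose the accuracy so that the gap is at most $\varepsilon$ and the error in $\bG_t$ is at most $\varepsilon/8$. Then apply Lemma~\ref{lem:slow}.

\emph{Existence if $\mathsf{NP}=\mathsf{RP}$.} Consider the law proportional to $e^{-d/\vartheta}$ on a grid in $\calH$, where the mesh and $\vartheta$ are small inverse powers of $\mathfrak n$. Under this law, the mean of $\nabla_\bW d$ is the gradient of $-\vartheta\log\sum_\bh e^{-d/\vartheta}$. Except with probability $e^{-\mathfrak n}$, a sample has loss within $\vartheta(\mathfrak n+\log\#\text{grid})$ of the grid minimum. By smoothness, its gap is then at most $\varepsilon/4$.

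Witnesses of any polynomial-time relation can be sampled almost uniformly in randomized polynomial time with an $\mathsf{NP}$ oracle \cite{JVV}. After dropping the terms of $d$ that depend only on $\bv$, our weights can be approximated, up to a common factor, by integers with polynomially many bits. So if $\mathsf{NP}=\mathsf{RP}$, we can sample the law from rounded input with any inverse-polynomial error in total variation. If the computed gap of the sample exceeds $\varepsilon/2$, run \eqref{eq:pgd} instead. With suitable accuracies, the mean of $\bG_t$ is within $\varepsilon/8$ of a gradient, and Lemma~\ref{lem:slow} applies.
\end{proof}

\subsection{Discussions}
The proofs use only the mean and the boundedness of $\bG_t$, so they also cover mini-batches. The rate in (B) does not depend on the accuracy or the word length of the coder. Solving the coding problem more accurately therefore does not slow the cycle.

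These are worst-case results. The dimensions are large, cycling is proved from an open set of initial dictionaries, and the construction uses both bounds of the box $\calH$. The word-length condition enters only in Theorem~\ref{thm:3}, where it lets us search the face $\calS$. We make no claim about coders that remember earlier samples, or about other dictionary updates such as that of \cite{LBF}. Our results indicate that an efficient convergent method for the IS divergence needs such a change, or an assumption on the data.

\section*{Supplemental Material}
\subsection*{S-1. Proof of Lemma~\ref{lem:sim}}
We use integer parameters
\[
L\ll B\ll T\ll 1/p\ll M\ll\alpha\ll1/\rho_0 ,
\]
each a sufficiently large fixed power of the preceding one. In Steps 1--5 we take $\bW=\bW(\bw)$ and allow codes with gap at most $2$. Step 6 treats perturbations.

\emph{Step 1: the face and the sample $\bv^\star$.} The columns are $N$ \emph{active} columns, followed by two blocks of $B$ \emph{background} columns and eight blocks of $T$ \emph{timer} columns. Timers are needed only for (b). Write $\bh_A$ for the active part of $\bh$. By Lemma~\ref{lem:ridge},
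\[
\nabla Q\big((\bh_A-a\one)/\Delta\big)=\textstyle\sum_l\mu_l\psi_l(\ip{\bg_l}{\bh_A})\bg_l,\qquad \bg_l\in\{0,1\}^N .
\]
There are four kinds of rows. Unspecified entries are zero. Multiplicities are rounded up to integers, with error at most $2$.
\begin{itemize}
\item One \emph{free row} has $\bw$ on the active columns and ones on the background. Its entry in $\bv^\star$ is $2Bb+\alpha(2Bb)^{2-\beta}$.
\item \emph{Anchor rows} are $M$ copies of each unit vector. Their entry in $\bv^\star$ is $\alpha/\sqrt M$ for background columns, and $2b$ for the other columns.
\item \emph{Program rows.} For each $l$, apply Lemma~\ref{lem:prof} to $\psi_l$ with $Y_j=b\lfloor B\lambda_j/b\rfloor$. For each $j$, take $\alpha\mu_l\omega_j$ copies of the row that has $\bg_l$ on the active columns and ones on the first $Y_j/b$ background columns. Their entry in $\bv^\star$ is $v_j$.
\item \emph{Timer rows.} For each timer block, take $\alpha T^{3/2-\beta}$ copies of the row that has ones on that block and on all non-timer columns. Their entry in $\bv^\star$ is $(N+2B+T)b$.
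\end{itemize}
All rows except the free row are frozen. They have $T^{O(1)}$ distinct patterns.

\emph{Step 2: coding $\bv^\star$.} Write the sum of $\phi_i$ over the rows of timer block $j$ as $-\alpha\Phi_j$. On these rows $(\bW\bh)_i\asymp T$, so
\begin{equation}\label{eq:timer}
\Phi_j\asymp T^{-1/2}\textstyle\sum_k(b-h_k)\ge0,
\end{equation}
where $k$ ranges over the support of the row. On all of $\calH$, the free row and the program rows contribute at most $\alpha B^{O(1)}$ in absolute value to each $\partial_kd=\partial d/\partial h_k$. They contribute nothing if $k$ is a timer. The anchors contribute at most $-c\alpha\sqrt M$ for background $k$. For other $k$ they contribute a negative amount of order $M$. Hence $\partial_kd\le-cM$ on $\calH$ for all non-active $k$. Testing the gap against the point obtained by raising these coordinates to $b$ gives
\begin{equation}\label{eq:def}
\textstyle\sum_{k>N}(b-h_k)=O(1/M).
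\end{equation}
Replacing these coordinates by $b$ changes $\alpha^{-1}\nabla_{\bh_A}d$ by at most $T^{O(1)}/M$. After the replacement, the contributions to $\alpha^{-1}\nabla_{\bh_A}d$ are as follows:
\begin{itemize}
\item the free row gives $-\bw+O(L/B)$, since its $\phi_i$ equals $-\alpha(1+O(L/B))$;
\item the program rows give $\nabla Q(\bu)$ with error $L^{O(1)}/B$, by Lemma~\ref{lem:prof};
\item the timer rows give $O(L/\sqrt T)$, and the anchors give $O(M/\alpha)$.
\end{itemize}
So $\alpha^{-1}\nabla_{\bh_A}d$ is within $L^{O(1)}/B$ of $\nabla Q(\bu)-\bw$. The bound on the gap now gives (a).

Give $\bv^\star$ the weight $1/(\alpha\Delta)$. By \eqref{eq:grads}, its weighted gradient in $\bW$ is $-\bu-(a/\Delta)\one+O(L/B)$ on the free entries. It is $O(1)$ on the rest of the free row, and $O(M^{-1/2})$ on the frozen rows.

\emph{Step 3: proof of (b).} In \eqref{eq:pgd} the timer coordinates never decrease, because their derivatives are negative. Call a timer block \emph{low} if all its coordinates are at most $b-\Delta/4$. While some block is low, \eqref{eq:timer} gives $\Phi=\sum_j\Phi_j\ge c\sqrt T$. Then every non-timer coordinate has $-\partial_kd\ge\frac34\alpha\Phi$. Every coordinate of block $j$ has $-\partial_kd\le\alpha(\Phi_j+1)$, and these eight bounds sum to at most $\frac32\alpha\Phi$.

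Consider the first iterate with no low block. The start was at most $b-\Delta/2$, so each block contains a coordinate that has risen by at least $\Delta/4$. Summing over the steps so far, we get $\sum_i\frac32\alpha\tau_i\Phi(\bh^{i-1})\ge2\Delta$. Therefore $\sum_i\frac34\alpha\tau_i\Phi(\bh^{i-1})\ge\Delta$, and every non-timer coordinate has reached $b$.

These coordinates then stay at $b$. Indeed, background derivatives are always negative. For active $k$, the timer rows and anchors contribute nonpositive terms, so $\alpha^{-1}\partial_kd\le\partial_kQ(\one)-w_k+L^{O(1)}/B<0$. Thus every iterate, and hence every limit point, has a low block or has $\bu=\one$. By \eqref{eq:def}, the output of a coder has no low block.

\emph{Step 4: samples with a forced code.} Fix a vertex $\bh^*\in\{a,b\}^K$, and put $y_i^*=(\bW\bh^*)_i$. On frozen rows, $y_i^*$ does not depend on $\bw$. Call a sample \emph{locked at $\bh^*$} if its entries lie in $[T^{-O(1)},T^{O(1)}]$ and each frozen row satisfies one of three conditions:
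\begin{itemize}
\item $v_i=y_i^*$;
\item $v_i>y_i^*$, and $\bh^*$ equals $b$ on the support of the row;
\item $v_i<y_i^*$, and $\bh^*$ equals $a$ on the support of the row.
\end{itemize}
Let $y_i=(\bW\bh)_i$. In each case $(y_i^*-v_i)(y_i-y_i^*)\ge0$, so $\phi_i\,(y_i-y_i^*)\ge y_i^{\beta-2}(y_i-y_i^*)^2$. Keeping only the anchors and the free row, we find for any code with gap at most $2$ that
\[
2\ge\ip{\nabla_\bh d}{\bh-\bh^*}\ge cM\|\bh-\bh^*\|^2-T^{O(1)}.
\]
So, whatever the coder does, each entry of $\nabla_\bW d$ is within $T^{O(1)}/\sqrt M$ of its value at $\bh^*$. We call that value the \emph{ideal gradient}. It vanishes on frozen rows with $v_i=y_i^*$.

\emph{Step 5: the distribution.} We add three families of weighted locked samples. On frozen rows, $v_i=y_i^*$ unless stated otherwise.

(i) By Lemma~\ref{lem:ridge}, write $\nabla V(\bw)+(a/\Delta)\one=\sum_l\mu'_l\psi'_l(\ip{\bg'_l}{\bw})\bg'_l$ with profiles $\psi'_l$ and $\bg'_l\in\{a,b\}^N$. Apply Lemma~\ref{lem:prof} to $\psi'_l$ with $Y_j=B\lambda_j$. For each $l$ and $j$, take a sample with weight $\mu'_l\omega_j$ and free-row entry $v_j$. Lock it at the vertex that has $\bg'_l$ on the active columns, $\gamma_j$ and $\gamma'_j$ on the two background blocks, and $a$ on the timers. On the free row, $y^*=Y_j+\ip{\bg'_l}{\bw}$. By Lemma~\ref{lem:prof}, the weighted ideal gradients sum to $\nabla V(\bw)+(a/\Delta)\one$ on the free entries, with error $L^{O(1)}/B$. On the rest of the free row, the sum is bounded by $L^{O(1)}$.

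(ii) Take two samples, locked at the vertices whose (active, background, timer) values are $(a,b,a)$ and $(a,a,b)$. Choose their weights and free-row entries from \eqref{eq:basic}, with $(Y,A)=(2Bb,-\sqrt B)$ and $(2Ba,\sqrt B)$ respectively, and with $q=2\sqrt B/Y$. Up to $O(L/\sqrt B)$, their weighted ideal gradients on the free row sum to $0$ on the active columns, to $-\Delta\sqrt B$ on the background, and to $\Delta\sqrt B$ on the timers.

(iii) For each pattern $\bm\pi$ of a frozen row, put $\phi_\pi=\frac12(a\|\bm\pi\|_1)^{\beta-1}\ge T^{-O(1)}$. Take two samples with weight $p$ and free-row entry $1$. Lock the first at $a\one+\Delta\bm\pi$, and raise its entries on the rows with pattern $\bm\pi$ until $\phi(v_i,y_i^*)=-\phi_\pi$. Lock the second at $b\one-\Delta\bm\pi$, and halve its entries on those rows, so that $\phi(v_i,y_i^*)=\phi_\pi$. On those rows, the weighted ideal gradients sum to $p\,\phi_\pi\Delta(\one-2\bm\pi)^T$. On the free row, the whole family contributes at most $pT^{O(1)}\le1/B$.

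The total weight, including that of $\bv^\star$, is at most $T^{O(1)}$. Let $\kappa$ be its reciprocal, and let $\bbP$ be the normalized mixture. Passing from ideal to actual gradients changes each entry of the weighted sum by at most $T^{O(1)}/\sqrt M$. On frozen rows, family (iii) dominates this error and the contribution of $\bv^\star$. On the frozen entries of the free row, family (ii) dominates all other terms. This proves (c). On the free entries, the sum is $\nabla V(\bw)-\bar\bu$ with error $L^{O(1)}/\sqrt B$. This proves (d).

\emph{Step 6: perturbations.} Change the frozen entries and the samples by $O(\rho_0)$. Both gradients in \eqref{eq:grads} change by at most $\alpha^{O(1)}\rho_0$, uniformly on $\calH$. So a code with gap at most $1$ for the perturbed input has gap at most $2$ for the unperturbed input. The derivative bounds in Step 3 and the conclusions of Step 5 hold with margins of at least $\alpha^{-O(1)}$, so they persist. For the same reason we may round $\bv^\star$ to a rational vector. \qed

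\subsection*{S-2. Proof of Lemma~\ref{lem:ring}}
\emph{Step 1: the potential.} Put $C=20n^2$ and $\Lambda=30C$. Let $\Gamma_j=\sum_{i=1}^j(c_i-\bar c)$, extended with period $2m$. Then $\Gamma_{2m}=0$ and $|\Gamma_j|\le4n^2$. Define
\[
V_0=\frac12\sum_{j=1}^m(\theta_j+\theta_{j+1}-2\theta_j\theta_{j+1})+\sum_{k\notin\{k_1,\dots,k_m\}}(1-2w^0_k)w_k,\qquad
V_1=\sum_{j=1}^{2m}\Gamma_j\theta_j(1-\theta_{j+1}).
\]
The function $V_0$ is constant along the circuit and confines the dictionary to it. The function $V_1$ spreads the work evenly over the edges. The coefficients of $V=R+V_1+\Lambda V_0$ are bounded by $L$. Let $\bbP$ and $\kappa$ be given by Lemma~\ref{lem:sim} for this $V$. They do not depend on the coder.

We may assume $\rho\le\rho_0/2$. Using $\theta_{j+m}=1-\theta_j$, we compute
\begin{align*}
\ip{\nabla V_0}{\be_j}&=1-\theta_{j-1}-\theta_{j+1},\\
\ip{\nabla V_1}{\be_j}&=\Gamma_j(1-\theta_{j+1})-\Gamma_{j-1}\theta_{j-1}-\Gamma_{j+m}\theta_{j+1}+\Gamma_{j+m-1}(1-\theta_{j-1}).
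\end{align*}
The second expression is bounded by $16n^2$. It differs from $c_j-\bar c$ by at most $8n^2(\theta_{j+1}+1-\theta_{j-1})$. Also $\|\nabla R\|_\infty\le2n^2$. Let $\Psi_j=\ip{\bm\Psi}{\be_j}$. By Lemma~\ref{lem:sim}(d),
\begin{equation}\label{eq:crude}
|\Psi_j-\Lambda(\theta_{j-1}+\theta_{j+1}-1)|\le C-1 .
\end{equation}
If $\bW$ is $\rho$-near $\Sigma_j$, then $\theta_{j-1}\ge1-\rho$, and \eqref{eq:work} gives
\begin{equation}\label{eq:fine}
\Psi_j\ge\bar c+(\Lambda-n-8n^2)\theta_{j+1}-(\Lambda+8n^2)\rho-1/L\ge1/(2n).
\end{equation}

Let $\calR_j$ be the set of $\bW$ that are $\rho$-near $\Sigma_j$ and have $\theta_j\ge1/4$ and $\theta_{j+1}\le3/4$. On $\calR_j$, the mean update pushes every entry other than $w_{k_j}$ and $w_{k_{j+1}}$ toward its nearest bound. For frozen entries, this is Lemma~\ref{lem:sim}(c). For free entries off the circuit, it follows from $\Lambda>C$. The remaining entries correspond to $\theta_i\ge1-\rho$ with $j-m+2\le i\le j-1$. Since $m\ge4$, one of $\theta_{i-1},\theta_{i+1}$ is at least $1-\rho$ and the other is at least $1/4$. So $\Psi_i>0$ by \eqref{eq:crude}.

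\emph{Step 2: the noise.} Put $\zeta=\rho/4$. Let $\mathcal U$ consist of the $\bW_0\in\calC$ with $\|\bW_0-\bW(\bw^0+\be_1/2)\|_\infty<2\zeta$. Let $G\ge1$ be a deterministic bound on $\|\bG_t\|$, and put $C_*=G^2/\zeta^2$. Consider the martingale $\sum_{i\le t}\eta_i(\bG_i-\bbE[\bG_i\mid\bW_{i-1}])$. By Doob's inequality, its norm stays at most $\zeta$ for all $t$ with probability at least $1-C_*\sum\eta_t^2$. We work on this event.

We may assume $C_*\sum\eta_t^2<1$. Then $\eta_t\le1$, and each step moves each entry by at most $\zeta$. Every row has a frozen $1$. So for a step that starts in some $\calR_j$, clipping the entries to $[0,1]$ leaves all row sums at least $\epsilon$, and this clipping equals $\Pi_\calC$. Lemma~\ref{lem:clip} therefore applies to each entry, and to one minus each entry.

\emph{Step 3: following the circuit.} Let $t_1=0$, and let $t_{j+1}$ be the first $t>t_j$ at which $\theta_{j+1}\ge1/2$. We prove the following by induction on $j$.
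\begin{enumerate}
\item[(I)] $\bW_t\in\calR_j$ for $t_j\le t\le t_{j+1}$.
\item[(II)] $t_{j+1}<\infty$ and $s_{t_{j+1}}-s_{t_j}\le4n/\kappa+2$.
\item[(III)] $\theta_j\ge1-2\zeta$ at time $t_{j+1}$.
\end{enumerate}
By the choice of $\bW_0$, or by the previous stage, we have $\bW_{t_j}\in\calR_j$, with $\theta_j\ge1/2-2\zeta$ and $\theta_{j+1}\le\rho$.

For (I), we use induction on $t$. By \eqref{eq:fine} and Lemma~\ref{lem:clip}, $\theta_j\ge1/2-4\zeta$. By the definition of $t_{j+1}$, $\theta_{j+1}\le1/2+\zeta$. Every other entry was within $2\zeta$ of its current bound at time $0$ or, by (III), at the end of its most recent stage. By Step 1, its mean update has pointed toward that bound ever since. By Lemma~\ref{lem:clip}, it is within $4\zeta=\rho$ of the bound.

For (II), suppose the stage has lasted an algorithmic time of $2n/\kappa$. By \eqref{eq:fine} and Lemma~\ref{lem:clip}, $\theta_j\ge1-2\zeta$ for the rest of the stage. The iterates are then $\rho$-near $\Sigma_{j+1}$, so $\Psi_{j+1}\ge1/(2n)$. The stage ends within a further time $2n/\kappa$. Each of the two periods overshoots by at most one step.

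For (III), let $t'$ be the last time in the stage at which $\theta_{j+1}\le1/4$. From $t'$ to $t_{j+1}$ we have $\theta_{j+1}\ge1/5$, $\theta_{j-1}\ge1-\rho$ and $\theta_{j+2}\le\rho$. Since $\Lambda\rho\le1$, \eqref{eq:crude} gives $\Psi_{j+1}\le C$ and $\Psi_j\ge5C$ during this period. Meanwhile $\theta_{j+1}$ rises by at least $1/4$ and is never clipped at $0$. Therefore
\[
\kappa C\,(s_{t_{j+1}}-s_{t'})\ge1/4-2\zeta\ge1/5 .
\]
The mean updates of $\theta_j$ over this period thus sum to at least $1$, and Lemma~\ref{lem:clip} gives (III).

In each stage, $\theta_{j+1}$ rises by more than $1/4$. By (II), $\liminf J_t/s_t\ge r$, where $r=(4n/\kappa+2)^{-1}\ge L^{-O(1)}$.

\emph{Step 4: distance from the critical points.} By assumption, \eqref{eq:fine} holds with $j=1$ and $\rho=\rho_0$ for every coder. Apply it to a coder that returns global minimizers. If we hold these codes fixed and vary the dictionary, we obtain a smooth upper bound on $f$ that is tight at $\bW$. Hence the directional derivative of $f$ along $\be_1$ is at most $-\kappa/(2n)$ at every $\bW$ that is $\rho_0$-near $\Sigma_1$. No such $\bW$ with $\theta_1<1$ is critical. For $j\equiv1\pmod{2m}$, the iterate $\bW_{t_j}$ is $(\rho_0/2)$-near $\Sigma_1$ and has $\theta_1\le3/4$. It is therefore at distance at least $\rho_0/2$ from every critical point. \qed

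\end{document}
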